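# Limitations on knot-based low rank likelihoods for estimating the smoothness of a periodic Matérn process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank models built from a covariance function and a set of knots are often fitted by maximum likelihood. This paper studies the resulting estimate of smoothness when the truth is a periodic Gaussian Matérn process in $d$ dimensions with smoothness $\nu_0$ and bounded nugget variance $\tau_0\ge0$. The $n$ sites are evenly dispersed but may be irregular, and the $r$ knots are nonrandom and quasi-uniform, with $\log n\ll r\ll n$. When smoothness and range are confined to compact intervals, there is a sharp threshold at $r_*=(n/\tau_0)^{d/(2\nu_0+d)}$. If $r/r_*\to0$, as is always the case without a nugget, the estimate converges to the largest smoothness allowed, whatever the true value. If $r/r_*\to\infty$, it is consistent. The same holds for Titsias's variational bound. The cause is a monotonicity property: for any knots, increasing the smoothness or range of the basis functions can only improve their expected least squares fit over the domain. For evenly spaced sites and knots on a circle, no nugget and $(n\log n)^{1/2}\ll r\ll n$, the maximum likelihood estimate with no upper limit grows like an explicit constant times $(n/r)^{1/3}$.

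*Keywords:* Fixed-domain asymptotics; Gaussian processes; Inducing points; Predictive process; Subset of regressors

## 1. Introduction

The cost of an exact Gaussian likelihood for $n$ irregularly sited observations generally grows like $n^3$, so covariance parameters for large spatial datasets are usually estimated from an approximation. Suppose $\boldsymbol Z$ contains observations with mean zero at sites $x_1,\dots,x_n$, modeled by a covariance function $\sigma^2K_\theta$ and a nugget variance $\tau$. Choose knots $u_1,\dots,u_r$ and define
$$\Gamma_\theta=[K_\theta(x_i-x_j)],\quad W_\theta=[K_\theta(x_i-u_j)],\quad U_\theta=[K_\theta(u_i-u_j)],\quad R_\theta=W_\theta U_\theta^{-1}W_\theta'.$$
The matrix $R_\theta$ has rank at most $r$, and $\Gamma_\theta-R_\theta$ is positive semidefinite. Two widely used methods minimize
$$L(\theta,\sigma^2,\tau)=\log|\tau I+\sigma^2R_\theta|+\boldsymbol Z'(\tau I+\sigma^2R_\theta)^{-1}\boldsymbol Z+\gamma\frac{\sigma^2}{\tau}\operatorname{tr}(\Gamma_\theta-R_\theta),\tag{1}$$
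which takes $O(nr^2)$ operations to evaluate. Up to a constant, $\gamma=0$ gives $-2$ times the loglikelihood of the predictive process (Banerjee et al., 2008), or subset of regressors model (Quiñonero-Candela and Rasmussen, 2005). Taking $\gamma=1$ gives $-2$ times the variational bound of Titsias (2009).

Stein (2014) proved, for evenly spaced observations of a periodic process, that every low rank approximation has a large Kullback–Leibler (KL) divergence from the truth when the nugget is small. He pointed out that the quality of parameter estimates is a separate matter, and that the usual efficiency calculations are unavailable because the estimating equations are biased. His ozone example also contains an unexplained observation. With exponential basis functions centered at fixed knots, the residual sum of squares was smallest in the limit of infinite range. This paper shows that a general property lies behind behavior of this kind, and uses it to determine how far the negative results extend from KL divergence to the estimation of smoothness.

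Overestimation of the nugget by these methods is well documented (Finley et al., 2009; Bauer et al., 2016). Song et al. (2022) studied prediction under a misspecified covariance function, and saw in simulations that an oversmoothed one can predict better when there are few knots. For given parameters, Burt et al. (2020) bounded the number of knots needed to approximate the posterior. Ranks of the order of the threshold found here are known to give optimal posterior contraction for approximations based on eigenfunctions (Nieman et al., 2022), also when the smoothness is selected variationally (Nieman and Szabó, 2025). The exact likelihood estimates smoothness consistently from quasi-uniform noise-free observations (Korte-Stapff et al., 2024). To my knowledge, the limit of the smoothness estimate obtained from (1) has not been determined before.

Section 2 proves the monotonicity property and gives the main result: for periodic Matérn processes, evenly dispersed sites and quasi-uniform knots, the estimate tends to the upper end of its permitted interval below a threshold rank, and to the true value above it. Section 3 treats evenly spaced noise-free observations. It gives the exact rate of divergence when there is no upper limit, and shows that fixed Fourier basis functions give a consistent estimate despite a large KL divergence. Section 4 discusses the scope of the results.

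## 2. Theoretical results for smoothness estimates

On the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, for $\theta=(\nu,\kappa)$ with $\nu,\kappa>0$, put $p=\nu+d/2$ and
$$K_\theta(x)=\sum_{k\in\mathbb Z^d}g_\theta(k)e^{2\pi ik\cdot x},\qquad g_\theta(k)=(\kappa^2+|k|^2)^{-p}.$$
This is a multiple of the periodized Matérn covariance function with smoothness $\nu$ and inverse range $2\pi\kappa$. For distinct knots, let $S_\theta$ be the span of the functions $K_\theta(\cdot-u_j)$, and let $P_\theta$ be the orthogonal projection onto $S_\theta$ in $L^2(\mathbb T)$, whose norm is written $\|\cdot\|$.

Let $Y$ be a stationary process with mean zero and summable spectrum $f_k$. Writing $P_{kl}$ for the entries of $P=P_\theta$ in the Fourier basis, the expected least squares error is
$$M(\theta)=E\|Y-P_\theta Y\|^2=\sum_kf_k(1-P_{kk}).$$

To differentiate $M$, define $F:\mathbb C^r\to\ell^2(\mathbb Z^d)$ by $(Fw)_k=g_\theta(k)\hat w(k)$, where $\hat w(k)=\sum_jw_je^{-2\pi ik\cdot u_j}$. Then $Fw$ is the sequence of Fourier coefficients of $\sum_jw_jK_\theta(\cdot-u_j)$. The map $F$ is injective, and $P=F(F^*F)^{-1}F^*$.

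Let a dot denote the derivative in $\nu$ or in $\kappa$, and put $a_k=\dot g_\theta(k)/g_\theta(k)$ and $A=\operatorname{diag}(a_k)$. Since $\dot F=AF$, the derivative $\dot P$ is the sum of $(I-P)AP$ and its adjoint. Using $P_{kk}=\sum_l|P_{kl}|^2$ gives $\dot P_{kk}=2\sum_l(a_k-a_l)|P_{kl}|^2$. Symmetrizing,
$$\dot M=-\sum_{k,l}(f_k-f_l)(a_k-a_l)|P_{kl}|^2.\tag{2}$$
The sums converge absolutely, because $a_k$ grows at most logarithmically and $P_{kk}=O(g_\theta(k)^2)$.

For the derivative in $\nu$, $a_k=-\log(\kappa^2+|k|^2)$ decreases with $|k|$. For the derivative in $\kappa$, $a_k=-2p\kappa/(\kappa^2+|k|^2)$ increases with $|k|$. This proves the first result.

**Proposition 1.** *If $f_k$ is a nonincreasing function of $|k|$, then for any distinct knots, $M(\nu,\kappa)$ is nonincreasing in $\nu$ and nondecreasing in $\kappa$.*

Thus the true parameters play no special role in the fit of the basis functions. Increasing $\nu$ applies a smoothing operator to $S_\theta$, which amounts to a fractional step of subspace iteration toward the leading eigenfunctions. The calculation in (2) is the one familiar from the double bracket flow of Brockett (1991).

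Now consider estimation. Suppose $Z_i=Y(x_i)+e_i$ at distinct sites, where $Y$ is Gaussian with mean zero and fixed covariance function $\sigma_0^2K_{\theta_0}$, $\sigma_0>0$. The errors are independent $N(0,\tau_0)$ and independent of $Y$. The nugget $\tau_0\ge0$ may depend on $n$ but is bounded. Put $\alpha=2\nu_0$ and $h=r^{-1/d}$. The sites and knots are nonrandom and satisfy the following conditions as $n\to\infty$.

**Condition 1.** $r/\log n\to\infty$.

**Condition 2.** For a fixed $\rho\ge1$, distinct knots are at least $h/\rho$ apart and every point of $\mathbb T$ is within $\rho h$ of a knot.

**Condition 3.** There are integers $N$ with $Nh\to\infty$ such that, when $\mathbb T$ is divided into $N^d$ equal cubes, each contains $\{1+o(1)\}n/N^d$ sites, uniformly over the cubes.

Condition 3 implies $r=o(n)$. It holds for a regular grid of sites whenever $r=o(n)$. By Chernoff's bound, it holds almost surely for independent uniform sites if $r\log n=o(n)$.

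Let $\Theta=[\nu_1,\nu_2]\times[\kappa_1,\kappa_2]\subset(0,\infty)^2$ contain $\theta_0$, with $\nu_0<\nu_2$. Let $\hat\nu$ be the smoothness at any measurably chosen point where $L$ is within 1 of its infimum over $\theta\in\Theta$, $\sigma^2>0$ and $\tau>0$. Define
$$r_*=(n/\tau_0)^{d/(\alpha+d)},$$
with $r_*=\infty$ when $\tau_0=0$.

**Proposition 2.** *Assume Conditions 1–3, and let $\gamma$ be 0 or 1.*

*(i) If $r/r_*\to0$, then $\hat\nu\to\nu_2$ in probability. Moreover, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with probability tending to 1,*
$$\inf_{\nu\le\nu_2-\varepsilon}L-\inf L\ \ge\ c_\varepsilon\,n\,\frac{h^\alpha}{\tau_0+h^\alpha}.\tag{3}$$

*(ii) If $r/r_*\to\infty$, then $\hat\nu\to\nu_0$ in probability.*

The proof is in the Appendix. Part (i) starts from the comparison of fixed and random effects in Stein (2014, Proposition 5). Let $\Pi_\theta$ be the orthogonal projection onto the column space of $W_\theta$, and let $\operatorname{RSS}(\theta)=|(I-\Pi_\theta)\boldsymbol Z|^2$. Dropping nonnegative terms from (1) gives
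$$L(\theta,\sigma^2,\tau)\ge n\log\tau+\operatorname{RSS}(\theta)/\tau\ge n+n\log\{\operatorname{RSS}(\theta)/n\}.\tag{4}$$
Below the threshold, this bound is nearly attained at the smoothest model, so the likelihood in effect ranks models by their least squares fit. A quantitative version of Proposition 1 then shows that every fixed increase in $\nu$ improves that fit by order $nh^\alpha$.

To compare these results with those for KL divergence, take $d=1$, $r\asymp n^\delta$ with $0<\delta<1$, and $\tau_0\asymp n^{-\beta}$ with $\beta\ge0$. Stein (2014, Proposition 3) found that the best low rank approximation has divergence $o(n)$ exactly when $\delta>\beta/\alpha$. The threshold in Proposition 2 is at $\delta=(1+\beta)/(1+\alpha)$. If $\beta\ge\alpha$, the estimate fails for every $\delta<1$. If $\beta<\alpha$, there is a nonempty interval
$$\frac\beta\alpha<\delta<\frac{1+\beta}{1+\alpha}$$
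on which it fails even though the predictive process has divergence $o(n)$, as (A.7) below shows. Part (ii) shows that the failure extends no further.

## 3. Likelihoods for fixed versus parameter-dependent basis functions

Since $\nu_2$ is arbitrary in (3), an estimate with no upper limit must diverge. The rate can be found in the evenly spaced setting. Throughout this section, $d=1$, $\tau_0=0$, $\gamma=0$, $x_i=i/n$ and $u_j=j/r$, where $n$ is odd and a multiple of $r$.

**Proposition 3.** *Replace $[\nu_1,\nu_2]$ by $[\nu_1,\infty)$. If $n/r\to\infty$ and $n\log n/r^2\to0$, then*
$$\frac{\hat\nu}{(n/r)^{1/3}}\to\left\{\frac{\pi^2\alpha(\alpha+1)}{384}\right\}^{1/3}\quad\text{in probability.}$$

For an exponential covariance function, $\nu_0=\frac12$ and the limit is about 0.37. The order of the estimate is set by the number of observations per knot, and the true smoothness affects only the constant.

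One might hope to extend Proposition 2(i) to every low rank approximation, as is possible for the bounds on KL divergence. The following example rules this out. Define
$$R_\theta^\circ=\Big[\sum_{|k|<r/2}g_\theta(k)e^{2\pi ik(x_i-x_j)}\Big],$$
which has rank $r$ and a column space that does not depend on $\theta$.

**Proposition 4.** *Replace $R_\theta$ by $R_\theta^\circ$ in (1) and use the compact set $\Theta$. If $r/\log n\to\infty$ and $n/r\to\infty$, then $\hat\nu\to\nu_0$ in probability.*

Both results are proved in the Appendix. The second estimate is close in form to the local Whittle estimate (Robinson, 1995), so its consistency is to be expected. Its purpose here is the contrast with Proposition 3. The $j$th largest eigenvalue of the true covariance matrix is of order $nj^{-\alpha-1}$, so Eq. (5) of Stein (2014) shows that every model in either family has KL divergence at least $\{\alpha/2+o(1)\}n\log(n/r)$. Both families are far from the truth, yet only the one with parameter-dependent basis functions gets the smoothness wrong.

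## 4. Discussion

In a knot-based model, the covariance parameters determine both an $r$-dimensional regression space and the distribution of the coefficients in that space. Below the threshold, the first role dominates the likelihood. A large fitted smoothness then gives no evidence that the process is smooth, even when the likelihood ratio in its favor is enormous. It may still be a good choice for least squares approximation with the given knots, as Proposition 1 shows.

Avoiding the problem by adding knots is expensive. For an exponential covariance function in two dimensions with a fixed positive nugget, $r_*\asymp n^{2/3}$, at which point $nr^2\asymp n^{7/3}$. Without a nugget, no rank covered by Conditions 1–3 is enough.

Propositions 2–4 are asymptotic. They assume a periodic domain, sites of asymptotically constant density and knots that do not depend on the data. They do not cover $r\asymp r_*$, the diagonal correction of Finley et al. (2009), or models with an added sparse covariance term. Proposition 1 suggests an explanation for the infinite range in the ozone example, but those data do not satisfy its assumptions, and the limit of the range estimate is not determined here.

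## Appendix. Proofs

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on $\theta\in\Theta$, and dependence on auxiliary quantities is shown by subscripts. Write $a\asymp b$ for $cb\le a\le Cb$. Inequalities are asserted for large $n$, and "with high probability" means with probability tending to 1. Function spaces are taken over $\mathbb C$ when convenient, and $\lambda_j$ denotes the $j$th largest eigenvalue.

A quadratic form in a centered Gaussian vector is distributed as $\sum_j\omega_j\xi_j^2$ with independent standard normal $\xi_j$. Call the $\omega_j$ its weights. Lemma 1 of Laurent and Massart (2000), applied separately to the positive and negative weights, gives
$$\Pr\Big\{\Big|\sum_j\omega_j(\xi_j^2-1)\Big|>4\Big(x\sum_j\omega_j^2\Big)^{1/2}+2x\max_j|\omega_j|\Big\}\le4e^{-x},\qquad x>0.\tag{A.1}$$

For a function $\phi$ with Fourier coefficients $\phi_k$, put
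$$\|\phi\|_n^2=\frac1n\sum_i|\phi(x_i)|^2,\qquad\|\phi\|_\theta^2=\sum_k|\phi_k|^2/g_\theta(k).$$
The second is the reproducing kernel norm for $K_\theta$. Hence $\|Fw\|_\theta^2=w^*U_\theta w$, and the interpolant $I_\theta\phi\in S_\theta$ of $\phi$ at the knots is its orthogonal projection onto $S_\theta$ in this norm.

Let $\mathcal B_T$ be the trigonometric polynomials with frequencies $|k|\le T/h$, and let $H_T$ be the projection onto the frequencies $|k|>T/h$. Write $\chi_\xi(x)=e^{2\pi i\xi\cdot x}$ and $p_j=\nu_j+d/2$ for $j=0,1,2$.

The first lemma collects estimates of standard types (Ingham, 1936; Narcowich et al., 2006). Proofs are included because uniformity in $\nu$ is needed.

**Lemma 1.** *Under Conditions 1–3, there is $T_0\ge1$ such that the following hold uniformly over $\Theta$.*

*(a) For $T\ge T_0$, the sums of $|\hat w(k)|^2$ over $T/h<|k|\le2T/h$ and over $|k|\le2T/h$ are both $\asymp(T/h)^d|w|^2$. For $s=Fw$,*
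$$\|H_Ts\|^2\asymp(T/h)^{d-4p}|w|^2,\qquad\|H_Ts\|_\theta^2\asymp(T/h)^{d-2p}|w|^2.$$

*(b) For fixed $T\ge T_0$, uniformly over $\phi\in S_\theta+\mathcal B_T$, we have $\|\phi\|_\theta\le C(T/h)^p\|\phi\|$ and $\|\phi\|_n=\{1+o(1)\}\|\phi\|$.*

*(c) $\|\phi-I_\theta\phi\|\le Ch^p\|\phi\|_\theta$ and $\operatorname{tr}(\Gamma_\theta-R_\theta)\le Cnh^{2\nu}$.*

*(d) $\lambda_j(R_\theta)\asymp\lambda_j(\Gamma_\theta)\asymp nj^{-2p/d}$ for $1\le j\le r$.*

*(e) $\Pi_\theta$ and $R_\theta$ are Lipschitz in $\theta$, in operator norm, with constant $n^C$.*

**Proof.** (a) Let $\psi\ge0$ be smooth with compact support and Fourier transform $\hat\psi$. By Poisson summation, the Hermitian form $\sum_k\psi(hk/T)|\hat w(k)|^2$ has entries
$$(T/h)^d\sum_{q\in\mathbb Z^d}\hat\psi\{T(u_j-u_l+q)/h\}.$$
The terms with $j=l$ and $q=0$ give $(T/h)^d(\int\psi)I$. By the separation of the knots and the rapid decay of $\hat\psi$, the other terms have absolute row sums at most $C_\psi(T/h)^dT^{-d-1}$. Take one nonzero $\psi$ below the indicator of $\{1<|\xi|\le2\}$ and one above the indicator of $\{|\xi|\le2\}$. This proves the first claim for large $T_0$. Summing over dyadic shells proves the others, since $2p-d\ge2\nu_1>0$.

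(b) The first inequality is immediate for $(I-H_T)\phi$. It follows from (a) for $H_T\phi$, which equals $H_Ts$ for some $s\in S_\theta$.

Let $\mathcal H$ be the Sobolev space $H^{p_1}((-1,1)^d)$. Since $p_1>d/2$, its norm dominates a multiple of the supremum norm. For any continuous Hilbertian seminorm $\mathcal N$ on $\mathcal H$ and any $\eta>0$, Parseval's identity in $x$ gives
$$\int_{\mathbb T}\mathcal N\{\phi(x+\eta\,\cdot)\}^2dx=\sum_k|\phi_k|^2\mathcal N(\chi_{\eta k})^2.\tag{A.2}$$
Also, $\|\chi_\xi\|_{\mathcal H}\le C|\xi|^{p_1}\le C|\xi|^p$ for $|\xi|\ge1$.

Take $\mathcal N(\psi)=\|\psi-\psi(0)\|_{\mathcal H}$, so that $\mathcal N(\chi_\xi)^2\le C(|\xi|+|\xi|^{2p})$ for all $\xi$. With $\eta=1/N$, and since $2p>1$, (A.2) yields
$$\int_{\mathbb T}\sup_{|y|_\infty\le1/N}|\phi(x+y)-\phi(x)|^2dx\le\frac C{Nh}\big(\|\phi\|^2+h^{2p}\|\phi\|_\theta^2\big)=o(\|\phi\|^2).$$
Let $\bar\phi$ equal, on each cube of Condition 3, the root mean square of $|\phi|$ over the sites in that cube. The difference between $\bar\phi(x)$ and $|\phi(x)|$ is at most $\sup_{|y|_\infty\le1/N}|\phi(x+y)-\phi(x)|$. Hence $\|\bar\phi\|=\{1+o(1)\}\|\phi\|$. Condition 3 gives $\|\phi\|_n=\{1+o(1)\}\|\bar\phi\|$.

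(c) Extend the knots periodically and put $q=\lceil p_2\rceil$. Local polynomial reproduction (Wendland, 2005, Theorem 3.14) supplies, for every $x$, coefficients $b_j(x)$ supported on knots within distance $C_1h$ of $x$, such that $\sum_j|b_j(x)|\le C$ and $\sum_jb_j(x)Q(u_j)=Q(x)$ for every polynomial $Q$ of degree at most $q$.

Let $\mathcal N$ be the distance in $\mathcal H$ to these polynomials. If $\phi$ vanishes at the knots, then $|\phi(x)|\le C\mathcal N\{\phi(x+C_1h\,\cdot)\}$. Taylor's theorem gives $\mathcal N(\chi_\xi)\le C|\xi|^{q+1}$ for $|\xi|\le1$, so $\mathcal N(\chi_\xi)\le C|\xi|^p$ for all $\xi$. By (A.2), $\|\phi\|\le Ch^p\|\phi\|_\theta$. For general $\phi$, apply this to $\phi-I_\theta\phi$.

The $i$th diagonal entry of $\Gamma_\theta-R_\theta$ is the simple kriging variance at $x_i$ from the knots. Using the coefficients $b_j(x_i)$ in place of the kriging weights bounds it by
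$$C\sum_kg_\theta(k)\min(1,|hk|^{2q+2})\le Ch^{2\nu}.$$

(d) Split off the lowest frequencies of $K_\theta$. This writes $\Gamma_\theta$ as a matrix of rank at most $j/2$ plus a positive semidefinite matrix of trace at most $Cnj^{1-2p/d}$. Therefore $\lambda_j(R_\theta)\le\lambda_j(\Gamma_\theta)\le Cnj^{-2p/d}$.

The first $r$ eigenvalues of $R_\theta$ are the min–max values of $n\|s\|_n^2/\|s\|_\theta^2$ on $S_\theta$. By (b) they are all at least $cnh^{2p}$, which gives the lower bound for $j\ge c_1r$, for any fixed $c_1>0$.

For $j<c_1r$, take a $j$-dimensional space of trigonometric polynomials with $|k|\le Cj^{1/d}$. On this space, $\|I_\theta\phi\|_\theta\le\|\phi\|_\theta\le Cj^{p/d}\|\phi\|$. If $c_1$ is small, (c) gives $\|I_\theta\phi\|\ge\frac12\|\phi\|$. The interpolants thus form a $j$-dimensional subspace of $S_\theta$ on which, by (b), the quotient is at least $cnj^{-2p/d}$.

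(e) The entries of $U_\theta$ and $W_\theta$, and their derivatives in $\theta$, are bounded. By (a) and (b), the least eigenvalues of $U_\theta$ and $W_\theta'W_\theta$ are at least $n^{-C}$. Now differentiate $R_\theta=W_\theta U_\theta^{-1}W_\theta'$ and $\Pi_\theta=W_\theta(W_\theta'W_\theta)^{-1}W_\theta'$. ∎

The next lemma makes Proposition 1 quantitative. Put $\theta^*=(\nu_2,\kappa_1)$. Write the true spectrum as $f_k=f(|k|)$, where $f(t)=\sigma_0^2(\kappa_0^2+t^2)^{-p_0}$. For $0<\delta<1$, define
$$\tilde f_k=\min\{f_k,f(\delta/h)\}\ \text{ if }|k|\le1/(\delta h),\qquad\tilde f_k=0\ \text{ otherwise}.$$
This is still a nonincreasing function of $|k|$. Let $\tilde M$ be $M$ computed with $\tilde f$.

**Lemma 2.** *For all sufficiently small $\delta$, with constants independent of $\delta$,*
$$\tilde M(\theta^*)\asymp h^\alpha,\qquad\tilde M(\theta)\ge\tilde M(\theta^*)+c(\nu_2-\nu)h^\alpha\quad(\theta\in\Theta).$$

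**Proof.** By Lemma 1(a), $\|H_Ts\|^2\le C(T/T_0)^{d-4p}\|s\|^2$ on $S_\theta$. Fix $T\ge T_0$ so large that this factor is at most $\frac12$ throughout $\Theta$, and that at least $2r$ frequencies satisfy $|k|\le T/h$. Let $\delta\le1/T$.

For a small fixed $c_1$, the functions $s=Fw$ whose Fourier coefficients vanish for $|k|\le c_1/h$ form a subspace of $S_\theta$ of dimension at least $r/2$. On this subspace, Lemma 1(a) gives
$$\|s\|^2\le Ch^{4p-d}|w|^2\le C\|H_{2T}s\|^2.$$
Hence $\operatorname{tr}(PH_{2T}P)\ge cr$. Since $P(I-H_T)P\ge\frac12P$,
$$\sum_{|k|\le T/h}\ \sum_{|l|>2T/h}|P_{kl}|^2=\operatorname{tr}\{P(I-H_T)P\,PH_{2T}P\}\ge cr.$$
For these pairs, $\tilde f_k-\tilde f_l\ge f(T/h)-f(2T/h)\ge ch^{\alpha+d}$, and $a_k-a_l\ge c$ for the derivative in $\nu$. All other terms of the sum in (2) are nonnegative. Therefore $-\partial\tilde M/\partial\nu\ge crh^{\alpha+d}=ch^\alpha$. Integrating in $\nu$ and using the monotonicity in $\kappa$ proves the second assertion.

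Since $\sum_kP_{kk}=r$, we have $\tilde M(\theta^*)\ge f(T/h)(2r-r)\ge ch^\alpha$. Finally, Lemma 1(c) applied to each $\chi_k$ gives
$$\tilde M(\theta^*)\le C\sum_kf_k\min\{1,h^{2p_2}(1+|k|)^{2p_2}\}\le Ch^\alpha.\qquad∎$$

**Lemma 3.** *Suppose $r/r_*\to0$ and fix $\varepsilon>0$. With high probability, $\operatorname{RSS}(\theta^*)\asymp n(\tau_0+h^\alpha)$ and*
$$\inf_{\theta\in\Theta,\ \nu\le\nu_2-\varepsilon}\operatorname{RSS}(\theta)\ge\operatorname{RSS}(\theta^*)+c\varepsilon nh^\alpha.$$

**Proof.** Fix a small $\eta>0$. We may write $Y$ as the sum of independent stationary Gaussian processes $\tilde Y$ and $Y-\tilde Y$ with spectra $\tilde f$ and $f-\tilde f$. Let $\boldsymbol y$ and $\tilde{\boldsymbol y}$ contain the values of $Y$ and $\tilde Y$ at the sites. Define
$$\Delta(\theta)=\frac{|(I-\Pi_\theta)\boldsymbol y|^2}{nh^\alpha},\qquad\tilde\Delta(\theta)=\frac{|(I-\Pi_\theta)\tilde{\boldsymbol y}|^2}{nh^\alpha},\qquad\mu(\theta)=\frac{\tilde M(\theta)}{h^\alpha}.$$

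We have $\mu(\theta)\le h^{-\alpha}\sum_k\tilde f_k\le C_\delta$ and $\tilde Y\in\mathcal B_{1/\delta}$. Lemma 1(b) therefore gives $E\tilde\Delta(\theta)=\mu(\theta)+o(1)$ uniformly, and bounds the norm of $\operatorname{Cov}(\tilde{\boldsymbol y})$ by $2nf(\delta/h)$. So the weights of $\tilde\Delta(\theta)$ are nonnegative, at most $C_\delta/r$, and sum to at most $C_\delta$. The ordered weights of $\Delta(\theta)$ are at least as large, because $\operatorname{Cov}(\boldsymbol y)\ge\operatorname{Cov}(\tilde{\boldsymbol y})$. By (A.1), $\tilde\Delta(\theta^*)-\mu(\theta^*)\to0$ in probability and, for each $\theta$,
$$\Pr\{\Delta(\theta)<\mu(\theta)-\eta\}\le4\exp(-c_{\delta,\eta}r).\tag{A.3}$$

By Lemma 1(b) and (c),
$$\frac1nE|(I-\Pi_{\theta^*})(\boldsymbol y-\tilde{\boldsymbol y})|^2\le C\sum_{|k|<\delta/h}f_kh^{2p_2}(1+|k|)^{2p_2}+\sum_{|k|>1/(\delta h)}f_k\le C(\delta^d+\delta^\alpha)h^\alpha.$$
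Since $\mu(\theta^*)\le C$ independently of $\delta$, the triangle and Markov inequalities allow us to fix $\delta$ so that, for large $n$,
$$\Pr\{\Delta(\theta^*)>\mu(\theta^*)+\eta\}\le\eta.\tag{A.4}$$

To include the errors, write
$$\operatorname{RSS}(\theta)-|\boldsymbol e|^2=nh^\alpha\Delta(\theta)+2\boldsymbol e'(I-\Pi_\theta)\boldsymbol y-|\Pi_\theta\boldsymbol e|^2.$$
For each $\theta$, except with probability $Ce^{-cr}$, we have $|\Pi_\theta\boldsymbol e|^2\le2\tau_0r$ and $|\boldsymbol e'(I-\Pi_\theta)\boldsymbol y|^2\le\tau_0r\,nh^\alpha\Delta(\theta)$. The second bound follows by conditioning on $\boldsymbol y$. Since $\tau_0r/(nh^\alpha)=(r/r_*)^{1+\alpha/d}\to0$, on this event
$$\frac{\operatorname{RSS}(\theta)-|\boldsymbol e|^2}{nh^\alpha}=\{1+o(1)\}\Delta(\theta)+o(1).\tag{A.5}$$

Take a net of $\{\theta\in\Theta:\nu\le\nu_2-\varepsilon\}$ whose mesh is a sufficiently high power of $1/n$. By Lemma 1(e) and $|\boldsymbol Z|^2=O_P(n)$, passing to the net changes the infimum of $\operatorname{RSS}$ by $o_P(nh^\alpha)$. By Condition 1 and a union bound, the inequality $\Delta\ge\mu-\eta$ and (A.5) hold with high probability at $\theta^*$ and at every point of the net.

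Lemma 2 and (A.4) now show that, with probability at least $1-\eta-o(1)$, the infimum exceeds $\operatorname{RSS}(\theta^*)$ by at least $\{c\varepsilon-2\eta-o(1)\}nh^\alpha$, and $\operatorname{RSS}(\theta^*)-|\boldsymbol e|^2\asymp nh^\alpha$. Since $\eta$ is arbitrary and $|\boldsymbol e|^2\asymp n\tau_0$ with high probability, the lemma follows. ∎

The last lemma is a Hellinger bracketing argument of the kind used by Wong and Shen (1995).

**Lemma 4.** *Let $\boldsymbol X\sim N(0,\Sigma_0)$ be nondegenerate, of dimension at most $n$, and put $\ell(\Sigma)=\log|\Sigma|+\boldsymbol X'\Sigma^{-1}\boldsymbol X$. Let $Q_\theta$, $\theta\in\Theta$, be positive semidefinite, with norm and Lipschitz constant at most $n^C$. Let $a\ge2$ and $b\ge n$. Suppose $\mathcal F$ is a set of matrices $\Sigma=\tau I+\sigma^2Q_\theta$ with $\max(\sigma^2,\tau,1/\tau)\le b$, for each of which at least $J$ eigenvalues of $\Sigma_0^{-1}\Sigma$ lie outside $[1/a,a]$. Then*
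$$\Pr\Big\{\inf_{\mathcal F}\ell(\Sigma)<\ell(\Sigma_0)+x\Big\}\le b^Ce^{x/4}a^{-cJ}.$$

**Proof.** A net of at most $b^C$ parameter values approximates every $\Sigma\in\mathcal F$ within $1/(3nb)\le\tau/(3n)$ in operator norm. Divide the matrices in the net by $1-1/(3n)$. Each $\Sigma$ then has a representative $\Sigma^+$ with $\Sigma\le\Sigma^+\le(1+1/n)\Sigma$, so $\ell(\Sigma)\ge\ell(\Sigma^+)-1$.

At least $J$ of the eigenvalues $z_j$ of $\Sigma_0^{-1}\Sigma^+$ lie outside $[4/(3a),a]$. Hence
$$E\exp\big[-\{\ell(\Sigma^+)-\ell(\Sigma_0)\}/4\big]=\prod_j\left(\frac{2\sqrt{z_j}}{1+z_j}\right)^{1/2}\le a^{-cJ}.$$
Markov's inequality and a union bound complete the proof. ∎

**Proof of Proposition 2.** When $r+2<n$, the union over $\Theta$ of the column spaces of $W_\theta$ has Lebesgue measure zero. By compactness, $\min_\Theta\operatorname{RSS}>0$ almost surely, so $\inf L$ is finite by (4).

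(i) Put $\Lambda=nh^\alpha/\{r(\tau_0+h^\alpha)\}$. Then
$$\Lambda^{-1}=r/n+(r/r_*)^{1+\alpha/d}\to0.$$
Let $L^*=n+n\log\{\operatorname{RSS}(\theta^*)/n\}$. By (4) and Lemma 3, with high probability,
$$\inf_{\nu\le\nu_2-\varepsilon}L\ge L^*+c_\varepsilon r\Lambda.\tag{A.6}$$
It suffices to find a point with $L\le L^*+O_P(r\Lambda^{1/2})$. Take
$$\theta=\theta^*,\qquad\tau=\operatorname{RSS}(\theta^*)/n,\qquad\sigma^2=\Lambda^{-1/2}h^{\alpha-2\nu_2}.$$
With high probability $\tau\asymp\tau_0+h^\alpha$. By Lemma 1(c), the trace term in (1) is then at most $Cr\Lambda^{1/2}$. By Lemma 1(d),
$$\log|\tau I+\sigma^2R_{\theta^*}|-n\log\tau\le\sum_{j=1}^r\log\{1+C\Lambda^{1/2}(r/j)^{2p_2/d}\}\le Cr\log\Lambda.$$

Let $\hat s\in S_{\theta^*}$ be the least squares fit to $\boldsymbol Z$. The quadratic form in (1) equals
$$\min_{s\in S_{\theta^*}}\Big[\frac1\tau\sum_i\{Z_i-s(x_i)\}^2+\frac{\|s\|_{\theta^*}^2}{\sigma^2}\Big]\le n+\frac{\|\hat s\|_{\theta^*}^2}{\sigma^2}.$$
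To bound the last term, put $Y^\circ=(I-H_1)Y$ and $s^\circ=I_{\theta^*}Y^\circ$. Summing the spectrum gives $E\|Y^\circ\|_{\theta^*}^2\le Ch^{\alpha-2p_2}$ and $E\|Y-Y^\circ\|_n^2\le Ch^\alpha$. Lemma 1(b) and (c) then give $\|Y-s^\circ\|_n=O_P(h^{\alpha/2})$. Since $\tau_0r=o(nh^\alpha)$,
$$\|\hat s-s^\circ\|_n\le\|Y-s^\circ\|_n+n^{-1/2}|\Pi_{\theta^*}\boldsymbol e|=O_P(h^{\alpha/2}).$$
By Lemma 1(b) and $\|s^\circ\|_{\theta^*}\le\|Y^\circ\|_{\theta^*}$, it follows that $\|\hat s\|_{\theta^*}^2=O_P(h^{\alpha-2p_2})$. Thus $\|\hat s\|_{\theta^*}^2/\sigma^2=O_P(r\Lambda^{1/2})$. Together with (A.6), these bounds prove (3). As $r\Lambda\to\infty$, $\hat\nu\to\nu_2$ in probability.

(ii) Here $r_*=o(n)$, so $\tau_0\ge n^{-\alpha/d}$. Also $r_*\ge cn^{d/(\alpha+d)}$, because $\tau_0$ is bounded. Let $\Sigma_0=\tau_0I+\sigma_0^2\Gamma_{\theta_0}$ and $\Sigma_1=\tau_0I+\sigma_0^2R_{\theta_0}$, and define $\ell$ with $\boldsymbol X=\boldsymbol Z$.

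First use the trace bound familiar from Burt et al. (2020). We have $\Sigma_1\le\Sigma_0$, so $|\Sigma_1|\le|\Sigma_0|$. The nonnegative variable $\boldsymbol Z'(\Sigma_1^{-1}-\Sigma_0^{-1})\boldsymbol Z$ has mean at most
$$\frac{\sigma_0^2}{\tau_0}\operatorname{tr}(\Gamma_{\theta_0}-R_{\theta_0})\le\frac{Cnh^\alpha}{\tau_0}=Cr_*(r_*/r)^{\alpha/d}.\tag{A.7}$$
Whenever $\tau_0>0$, this also bounds twice the KL divergence of $N(0,\Sigma_1)$ from $N(0,\Sigma_0)$. In the present case it gives
$$L(\theta_0,\sigma_0^2,\tau_0)\le\ell(\Sigma_0)+o_P(r_*).\tag{A.8}$$

Next let $\Sigma=\tau I+\sigma^2R_\theta$ with $|\nu-\nu_0|\ge\varepsilon$. Suppose fewer than $J$ eigenvalues of $\Sigma_0^{-1}\Sigma$ lie outside $[\frac12,2]$, where $1\le J\le r_*$. By the min–max principle, $\lambda_{2j}(\Sigma)\le2\lambda_j(\Sigma_0)$ and $\lambda_{2j}(\Sigma_0)\le2\lambda_j(\Sigma)$ for $J\le j\le r_*$. Since $2r_*\le r$, Lemma 1(d) gives
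$$\tau+\sigma^2nj^{-2p/d}\asymp nj^{-2p_0/d}=\tau_0(r_*/j)^{2p_0/d}\qquad(J\le j\le r_*).$$
Taking $j=\lfloor r_*\rfloor$ shows that $\tau\le C\tau_0$. For a small fixed $c_1$, it follows that $\sigma^2j^{2(\nu_0-\nu)/d}\asymp1$ for $J\le j\le c_1r_*$. Comparing the endpoints forces $J\ge c_\varepsilon r_*$. So, for every such $\Sigma$, at least $c_\varepsilon r_*$ eigenvalues lie outside $[\frac12,2]$.

The eigenvalues of $\Sigma_0$ and the nonzero eigenvalues of $R_\theta$ lie in $[n^{-C},n^C]$, and $n-r\ge r$. Hence there is a fixed integer $i_0$ with the following property. If $\max(\sigma^2,\tau,1/\tau)\in(n^i,n^{i+1}]$ with $i\ge i_0$, then at least $r$ eigenvalues of $\Sigma_0^{-1}\Sigma$ lie outside $[n^{-i/2},n^{i/2}]$.

Apply Lemma 4 to each of these sets, and to the set on which the maximum is at most $n^{i_0}$. Since $L\ge\ell(\Sigma)$,
$$\Pr\Big\{\inf_{|\nu-\nu_0|\ge\varepsilon}L<\ell(\Sigma_0)+x\Big\}\le e^{x/4}\Big(n^{Ci_0}e^{-c_\varepsilon r_*}+\sum_{i\ge i_0}n^{C(i+1)-cir}\Big).$$
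This tends to zero when $x$ is a small enough positive multiple of $r_*$. Comparison with (A.8) proves (ii). ∎

**Proof of Proposition 3.** Put $m=n/r$, $V=\sigma_0^2nr^{-\alpha-1}$ and $A_0=\pi^2\alpha(\alpha+1)/384$. Apply (3) for each fixed $\nu_2$ and use a diagonal argument. This gives a sequence $\underline p\to\infty$ such that, with high probability, only values $p\ge\underline p$ need be considered. We may take $\underline p=o(m^{1/3})$. All estimates below are uniform over $p\ge\underline p$ and $\kappa\in[\kappa_1,\kappa_2]$. Write $g=g_\theta$, extended to real arguments.

*Fourier form of the likelihood.* We use the usual decomposition of a shift-invariant space into aliasing classes (de Boor et al., 1994). For $|k|<n/2$, let $\zeta_k$ be the unitary discrete Fourier transform of $\boldsymbol Z$. The covariance matrix is diagonal in this basis, with entries
$$v_k=n\sum_qf_{k+nq}\asymp n(1+|k|)^{-\alpha-1}.$$
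For $|t|<r/2$, let $\mathcal I_t$ be the set of these $k$ with $k\equiv t\pmod r$. Let $G$ be the vector with entries $G_k=\sum_qg(k+nq)$, $k\in\mathcal I_t$. Diagonalizing the circulant matrix $U_\theta$ shows that $R_\theta$ is block diagonal, with block $nGG'/\sum_kG_k$ on $\mathcal I_t$.

Write $\lambda(t)$ for the nonzero eigenvalue of this block, $b=G/|G|$ for its unit eigenvector, and $y_t=\sum_{k\in\mathcal I_t}b_k\zeta_k$. Then
$$L=n\log\tau+\frac{\operatorname{RSS}(\theta)}\tau+\Omega,\qquad\Omega=\sum_{|t|<r/2}\Big[\log\Big\{1+\frac{\sigma^2\lambda(t)}\tau\Big\}+\frac{|y_t|^2}{\tau+\sigma^2\lambda(t)}\Big].\tag{A.9}$$

By symmetry, consider $0\le t<r/2$. Put $s_t=\frac12-t/r$ and $\varrho_t=g(r-t)/g(t)=z_t^p$, where
$$z_t^{-1}=1+\frac{2r^2s_t}{\kappa^2+t^2}.\tag{A.10}$$
We have $z_t\le e^{-cs_t}$ and $z_t\le C(1+t)^2/r^2$. Writing $\varrho_t=z_t^{p-p_0}z_t^{p_0}$ gives
$$\varrho_t\le e^{-cps_t},\qquad\varrho_tv_t\le CVe^{-cps_t}.\tag{A.11}$$
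Apart from $t$ and $t-r$, every integer congruent to $t$ has modulus at least $r$. The sum of $g$ over these integers is at most $C\min\{g(r-t),3^{-p}g(t)\}$. Consequently,
$$\lambda(t)\asymp ng(t),\qquad1-b_t^2\le C\varrho_t^2,\qquad b_{t-r}^2=\frac{\varrho_t^2}{1+\varrho_t^2}+O(3^{-p}),\qquad\sum_{k\ne t,t-r}b_k^2=O(3^{-p}).\tag{A.12}$$

*The residual sum of squares.* As with splines of increasing order (Schoenberg, 1973), the limiting space is band-limited. Its residual sum of squares is $\operatorname{RSS}_\infty=\sum_{|k|>r/2}|\zeta_k|^2$. This has variance $O(rV^2)$, and summing the $v_k$ gives
$$\operatorname{RSS}_\infty=\{1+o_P(1)\}2^{\alpha+1}rV/\alpha.\tag{A.13}$$

Let $D=\operatorname{RSS}(\theta)-\operatorname{RSS}_\infty=\sum_t(|\zeta_t|^2-|y_t|^2)$. Block $t$ contributes $\sum_{k\ne t}b_k^2(v_t-v_k)$ to $ED$. By (A.11) and (A.12), this is $O(Ve^{-cp})$ for $t\le r/3$. For $r/3<t<r/2$, it is
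$$\frac{v_t-v_{r-t}}{1+\varrho_t^{-2}}+O(Ve^{-cp}).$$
In this second range, (A.10) and its counterpart for $\kappa_0$ give
$$\varrho_t^{-2}=\exp[16ps_t\{1+O(s_t)+o(1)\}],\qquad v_t-v_{r-t}=2^{\alpha+3}(\alpha+1)Vs_t\{1+O(s_t)+o(1)\}.$$
The terms with $q\ne0$ in $v_k$ contribute only $O(Vs_tm^{-\alpha-2})$ to the difference, by the mean value theorem.

The $s_t$ are the points $1/(2r),3/(2r),\dots$, so $\sum_te^{-cps_t}\le Cr/p$ and $\sum_ts_te^{-cps_t}\le Cr/p^2$. Thus $|ED|\le CrV/p^2$ for all $p\ge\underline p$. For $\underline p\le p\le r^{1/2}$, dominated convergence of the Riemann sums, with $\int_0^\infty u(1+e^{16u})^{-1}du=\pi^2/3072$, gives
$$ED=\{1+o(1)\}\frac{2^{\alpha+1}(\alpha+1)\pi^2\,rV}{384\,p^2}.\tag{A.14}$$
Both signs of $t$ are counted here.

Block $t$ of the quadratic form $D$ has rank at most 2 and norm $(1-b_t^2)^{1/2}$, so its weights are $O(\varrho_tv_t)$. By (A.11), all weights are $O(V)$, and the sum of their squares is $O(rV^2/p)$. For $p\le n^2$, the vectors $b$ are Lipschitz in $\theta$ with constant $n^C$, as is seen by differentiating the series for $G_k/g(t)$. For $p>n^2$, we have $|D|\le Ce^{-cn}|\boldsymbol Z|^2$. Applying (A.1) on a net of polynomial size therefore shows that, with high probability, simultaneously for all $\theta$ under consideration,
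$$|D-ED|\le CV\{(r\log n/p)^{1/2}+\log n\}.$$

In particular, $D/\operatorname{RSS}_\infty\to0$ uniformly in probability. Since $m\log n/r\to0$ and $(m/p)^{1/2}\le m/p^2+p$, (A.13) and (A.14) yield
$$n\log\frac{\operatorname{RSS}(\theta)}{\operatorname{RSS}_\infty}=r\Big\{\frac{A_0m}{p^2}+o_P(1)\Big(\frac m{p^2}+p\Big)\Big\}\tag{A.15}$$
uniformly. For $p>r^{1/2}$, the bound on $|ED|$ suffices for (A.15), because $m/p^2=o(1)$.

*An upper bound for the infimum.* Let $L_\infty=n+n\log(\operatorname{RSS}_\infty/n)$ and $p^*=(A_0m)^{1/3}$. Take $p=p^*$, $\kappa=\kappa_0$, $\tau=\operatorname{RSS}(\theta)/n$ and $\sigma^2=V/\{ng(r/2)\}$. Then
$$\sigma^2\lambda(t)\asymp Vg(t)/g(r/2)\ge cv_t.$$
Since $E|y_t|^2\le Cv_t$, the terms of $\Omega$ involving $y_t$ sum to $O_P(r)$. With high probability $V/\tau\asymp m$, so the logarithmic terms sum to at most
$$r\log(Cm)+p^*\sum_{|t|<r/2}\log\frac{\kappa^2+r^2/4}{\kappa^2+t^2}=\{2+o(1)\}rp^*.$$
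By (A.9) and (A.15),
$$\inf L\le L_\infty+\{3+o_P(1)\}rp^*.\tag{A.16}$$

*A lower bound.* Fix $0<\varepsilon<\frac14$ and put $t_1=(\frac12-\varepsilon)r$.

Suppose first that $\sigma^2ng(t_1)<\tau$. Then $\sigma^2\lambda(t)\le C\tau$ for $t\ge t_1$. For $t_1\le t\le(1-\varepsilon)r/2$, (A.11) and (A.12) give
$$|y_t|^2\ge|\zeta_t|^2-Ce^{-c\varepsilon p}\sum_{k\in\mathcal I_t}|\zeta_k|^2.$$
With high probability, the sum of $|\zeta_t|^2$ over these $t$ is at least $c\varepsilon rV$, and $\sum_{|k|\ge r/4}|\zeta_k|^2\le CrV$. Neither event depends on the parameters. Hence $\Omega\ge c_\varepsilon\operatorname{RSS}_\infty/\tau$. Minimizing the resulting lower bound for (A.9) over $\tau$ gives $L\ge L_\infty+c_\varepsilon n$. Since $rp^*=o(n)$, (A.16) excludes this case.

We may therefore assume $\sigma^2ng(t_1)\ge\tau$. Then
$$\Omega\ge p\sum_{|t|\le t_1}\log\frac{\kappa^2+t_1^2}{\kappa^2+t^2}-Cr=\{2-4\varepsilon+o(1)\}rp.$$
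Combining this with (A.9), (A.15) and (A.16), the ratio $x=(\hat\nu+\frac12)/p^*$ satisfies
$$x^{-2}+(2-4\varepsilon)x\le3+o_P(1).$$
The function $x^{-2}+2x$ has its unique minimum, 3, at $x=1$, and diverges at $0$ and $\infty$. Since $\varepsilon$ is arbitrary, $x\to1$ in probability. ∎

**Proof of Proposition 4.** Keep the notation $v_t$, $V$ and $\operatorname{RSS}_\infty$, noting that (A.13) requires only $r\to\infty$ and $n/r\to\infty$. Let $\boldsymbol X$ contain the $r$ real Fourier coefficients of $\boldsymbol Z$ at frequencies $|t|<r/2$. Its covariance matrix is $\Sigma_0=\operatorname{diag}(v_t)$. With $\ell$ as in Lemma 4,
$$L=(n-r)\log\tau+\operatorname{RSS}_\infty/\tau+\ell(\Sigma),\qquad\Sigma=\operatorname{diag}\{\tau+\sigma^2ng_\theta(t)\}.$$

The first two terms are minimized at $\tilde\tau=\operatorname{RSS}_\infty/(n-r)$. With high probability, $\tilde\tau\asymp r^{-\alpha}=o(V)$. At $(\theta_0,\sigma_0^2,\tilde\tau)$, the ratios $\Sigma_{tt}/v_t$ therefore tend to 1 uniformly, and $\ell(\Sigma)=\ell(\Sigma_0)+o_P(r)$.

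For all parameter values, $\ell(\Sigma)\ge\sum_t(1+\log X_t^2)=\ell(\Sigma_0)-O_P(r)$. The estimate $\hat\tau$ thus satisfies
$$(n-r)\{\log(\hat\tau/\tilde\tau)+\tilde\tau/\hat\tau-1\}=O_P(r),$$
so we may restrict attention to $\tau\asymp r^{-\alpha}$. We may also require $\sigma^2\le n^C$. Indeed, for large $C$, greater values give $\ell(\Sigma)\ge\log|\Sigma|\ge\ell(\Sigma_0)+r$ with high probability.

Now let $|\nu-\nu_0|\ge\varepsilon$. Since $\tau=o(v_t)$ uniformly, $\Sigma_{tt}/v_t\in[\frac12,2]$ implies $\sigma^2(1+|t|)^{2(\nu_0-\nu)}\asymp1$. The values of $1+|t|$ with this property lie within a factor $C_\varepsilon$ of one another, so at least $c_\varepsilon r$ of the ratios lie outside $[\frac12,2]$. Lemma 4 gives $\ell(\Sigma)\ge\ell(\Sigma_0)+c_\varepsilon r$ for all such parameter values, with high probability. None of them is then within 1 of the infimum of $L$. ∎
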